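\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{Smoothing Polytopic Lyapunov Functions by Weighted $p$-Norms: The Sharp Order of a System-Independent Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polytopic Lyapunov function of a stable linear system can be smoothed into a weighted $p$-norm Lyapunov function when $p$ is large enough. This fact underlies a recent dwell-time design for switched affine systems, whose threshold on $p$ is unbounded even among planar systems. This paper determines how far the threshold can be lowered by redesigning the weight matrix. For every Hurwitz matrix of order $n\ge2$, every norm that does not increase along its trajectories, and every $\eps\in(0,1]$, we construct a matrix $R$ such that $\norm{Rx}_p$ is a Lyapunov function for all $p$ and matches the given norm, up to scaling, within a factor $1+\eps$ once $p\ge C(n/\eps)\log(n/\eps)$. The constant $C$ is absolute, while the number of rows of $R$ depends on the system. The threshold has the optimal order: an exponent $p\ge2$ that is not an even integer and achieves this accuracy for all systems must be at least $c(n/\eps)\log(n/\eps)$, however many rows are allowed. For all $p\ge2$, including even integers, we prove the lower bound $c(n/\eps)\log(2/\eps)$. It already holds for a box and a cascade of first-order lags.
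\end{abstract}

\begin{IEEEkeywords}
Lyapunov functions, Invariant sets, Matrix measures, Stiff systems, Switched systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{olytopic} Lyapunov functions describe linear state constraints exactly, but many feedback laws need a gradient. A standard remedy is to replace $\norm{Rx}_\infty$ by $\norm{Rx}_p$. Cinto, Vallarella, Haimovich and Pellanda \cite{cinto} use this remedy to stabilize switched affine systems under dwell time. From a certificate
\begin{equation}\label{eq:cert}
\Gamma R=RA,\qquad \mu_\infty(\Gamma)<0
\end{equation}
for the average matrix $A$, they compute a threshold $\underline p$ above which $\norm{Rx}_p$ is a Lyapunov function. Its sublevel sets are the convergence regions of their controller. The threshold depends on $\Gamma$. It can be arbitrarily large for a square target in the plane, and this cannot be avoided while $R$ is kept fixed (Section~\ref{sec:example}). We ask whether a redesign of $R$ removes the dependence on the system, and how small $p$ can then be.

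Several lines of work bear on this question. For example,
\cite{molchanov} and \cite{blanchini} show that sums of even powers of linear forms are universal Lyapunov functions for linear inclusions, with a degree that depends on the system;
\cite{parrilo} gives guarantees for polynomials of fixed degree that depend only on the dimension, but that sacrifice part of the decay rate and so need a stability margin; and
\cite{barvinok} approximates norms by polynomials in the absence of dynamics.
The closest results that need no margin concern $p=2$:
\cite{abate} discusses a stiff system, going back to \cite{feron}, on which invariant ellipsoids overestimate the impulse response by a factor tending to $2n-1$; and
\cite{lizhou} proves that the worst ratio of the best quadratic bound to the Euclidean transient peak is $2(n-1)$.
We know of no earlier bound, depending only on the dimension and the accuracy, for the exponent of a weighted $p$-norm Lyapunov function.

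Our main contribution is to show that such a bound exists and that the optimal threshold for accuracy $1+\eps$ has order $(n/\eps)\log(n/\eps)$. On the constructive side, we produce $R$ together with a certificate for which both $\mu_1(\Gamma)$ and $\mu_\infty(\Gamma)$ are negative, so the controllers of \cite{cinto} apply unchanged. On the converse side, we show that the Lyapunov property has a cost. Without dynamics, $p=O(\eps^{-1}\log n)$ approximates a box, and a net argument approximates any norm with $p=O((n/\eps)\log(2/\eps))$. With dynamics, a box can require as large an exponent as the latter bound. Other polytopes require the further $\log n$ term, unless $p$ is an even integer. We leave open whether even integers can avoid that term.

Section~\ref{sec:main} formulates the problem and states the results. Section~\ref{sec:upper} constructs the weight matrix, and Section~\ref{sec:lower} proves the lower bounds. A planar example is worked out in Section~\ref{sec:example}, and open cases are listed in Section~\ref{sec:conclusion}. The two longer proofs are in the appendices.

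{\small
\textbf{Notation.} The letters $c$ and $C$ stand for positive absolute constants whose values may change between occurrences. Logarithms are natural, $\ii$ is the imaginary unit, and $\mathbf 1$ is the all-ones vector. A vector norm and the operator norm it induces share a symbol. The matrix measure is $\mu_p(\Gamma)\coloneqq\lim_{s\to0^+}(\norm{I+s\Gamma}_p-1)/s$. Probability and expectation are written $\Pb$ and $\E$.
}

\section{Uniform Smoothing by Weighted $p$-Norms}\label{sec:main}

\subsection{Problem Statement}

Let $A\in\R^{n\times n}$ be Hurwitz. In the setting of \cite{cinto}, $\dot x=Ax$ is the average of the affine subsystems. We call a norm $\Psi$ a \emph{Lyapunov norm} for $A$ if $\Psi(e^{tA}x)\le\Psi(x)$ for all $x$ and all $t\ge0$. For $R\in\R^{r\times n}$ of full column rank, write $\Psi_{R,p}(x)\coloneqq\norm{Rx}_p$. The \emph{distortion} between two norms is
\[
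d(\Phi,\Psi)\coloneqq\max_{x\ne0}\frac{\Phi(x)}{\Psi(x)}\;\max_{x\ne0}\frac{\Psi(x)}{\Phi(x)} .
\]
Thus $d(\Phi,\Psi)\le D$ exactly when some sublevel set of $\Phi$ lies in the target $\{\Psi\le1\}$ and contains $\{\Psi\le1/D\}$. Define
\[
D_p(A,\Psi)\coloneqq\inf_R d(\Psi_{R,p},\Psi),\quad
\cD(n,p)\coloneqq\sup_{A,\Psi}D_p(A,\Psi).
\]
The infimum runs over all $R$, with any number of rows, for which $\Psi_{R,p}$ is a Lyapunov norm for $A$. No matrix-measure certificate is required. The supremum runs over all Hurwitz $A\in\R^{n\times n}$ and all their Lyapunov norms. The system-independent counterpart of $\underline p$ is
\[
p^*(n,\eps)\coloneqq\inf\{p_0\ge2:\cD(n,p)\le1+\eps\ \ \forall p\in[p_0,\infty)\}.
\]

\subsection{The Optimal Threshold}

The first theorem gives one weight matrix that serves all exponents.

\begin{theorem}\label{th:upper}
Let $n\ge2$, let $A\in\R^{n\times n}$ be Hurwitz with Lyapunov norm $\Psi$, and let $\eps\in(0,1]$. There exist $R$ of full column rank and $\Gamma$ such that
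\[
\Gamma R=RA,\qquad \mu_1(\Gamma)<0,\qquad \mu_\infty(\Gamma)<0,
\]
and, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:upper}
d(\Psi_{R,p},\Psi)\le(1+\eps)\,(n/\eps)^{Cn/p}.
\end{equation}
\end{theorem}

By interpolation, $\mu_p(\Gamma)\le\max\{\mu_1(\Gamma),\mu_\infty(\Gamma)\}<0$ \cite[Lemma IV.4]{cinto}. Since $Re^{tA}=e^{t\Gamma}R$, every $\Psi_{R,p}$ is a Lyapunov norm with exponential decay. The second theorem limits what any choice of $R$ can achieve.

\begin{theorem}\label{th:lower}
Let $n\ge2$, $p\in[2,\infty)$ and $\eps\in(0,1]$.
\begin{enumerate}[a)]
\item If $\cD(n,p)\le1+\eps$, then $p\ge c(n/\eps)\log(2/\eps)$. In all cases, $\cD(n,p)\ge1+cn/p$.
\item Suppose that $p$ is not an even integer. If $\cD(n,p)\le1+\eps$, then $p\ge c(n/\eps)\log(n/\eps)$. For every such $p$, $\cD(n,p)\ge1+cn(\log p)/p$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
For all $n\ge2$ and $\eps\in(0,1]$,
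\[
c\,\frac n\eps\log\frac n\eps\;\le\; p^*(n,\eps)\;\le\; C\,\frac n\eps\log\frac n\eps .
\]
If $p\ge\max\{2,n\log n\}$ is finite and not an even integer, then
\[
c\,\frac{n\log p}{p}\;\le\;\cD(n,p)-1\;\le\; C\,\frac{n\log p}{p}.
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower}b), since the exponents it covers are dense in $[2,\infty)$. Apply \eqref{eq:upper} with $\eps/3$. For $p\ge3C(n/\eps)\log(3n/\eps)$, the distortion is at most $e^{2\eps/3}\le1+\eps$. For the last bound, apply \eqref{eq:upper} with $\eps=n/p\le1$, and note that $n(\log p)/p\le2$ in the stated range.
\end{proof}

\begin{remark}
The case $p=\infty$ of Theorem~\ref{th:upper} shows that every Lyapunov norm is a limit of polytopic norms certified by \eqref{eq:cert}. Hence $\cD(n,p)$ does not change if only those targets are admitted. The lower bounds therefore hold under the hypothesis of the two-step method of \cite{cinto}.
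\end{remark}

\begin{remark}
Consider a switched affine system whose subsystems have a convex combination $\dot x=Ax$ with $A$ Hurwitz. By \cite[Lemma IV.1 and Theorem III.1]{cinto}, any ball of the norm $\Psi_{R,p}$ of Theorem~\ref{th:upper}, $1<p<\infty$, can be made uniformly globally asymptotically stable with a positive dwell time. For $p\ge C(n/\eps)\log(n/\eps)$, this set can be placed between the target and its contraction by $1+\eps$.
\end{remark}

\begin{remark}
Targets $\Psi_0$ that are not Lyapunov norms are left as future work in \cite{cinto}. Let $K$ be the supremum over $t\ge0$ of the $\Psi_0$-induced norm of $e^{tA}$. Every Lyapunov norm has distortion at least $K$ from $\Psi_0$. Theorem~\ref{th:upper}, applied to $\Psi(x)\coloneqq\sup_{t\ge0}\Psi_0(e^{tA}x)$, attains $(1+\eps)K$ above the same threshold.
\end{remark}

\section{Constructing the Weight Matrix}\label{sec:upper}

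The rows of $R$ will be the states visited by a discretization of the adjoint system that is driven by random impulses of conditional mean zero. Conditional expectation will then supply $\Gamma$. To keep the distortion small, the process must stay almost inside the dual unit ball and must visit a prescribed point often. The next lemma achieves this with a frequency that does not depend on the time scales of the system. It is proved in Appendix~\ref{app:rec}.

\begin{lemma}\label{lem:rec}
Let $\norm{\cdot}_*$ be a norm on $\R^n$, $n\ge2$, and let $\eta\in(0,1]$. Let $T\in\R^{n\times n}$ satisfy $\norm T_*<1$ and have all its eigenvalues of modulus greater than $1/e$. There exist a finite set $\Omega$ with the uniform probability, a filtration $(\cF_t)_{t=0,1,\dots}$, and numbers $\tau,Y>0$ with the following property. For each $g$ with $\norm g_*\le1$, there is an adapted sequence $f_t:\Omega\to\R^n$ with $f_0=g$ and
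\begin{enumerate}[a)]
\item $\E[f_{t+1}\mid\cF_t]=Tf_t$ and $\norm{f_t}_*\le1+\eta$ for all $t$;
\item $\sum_{0\le t<\tau}\Pb(\norm{f_t-g}_*\le\eta)\ge Y$;
\item $\sum_{t\ge0}\E\norm{f_t}_*\le(n/\eta)^{Cn}\,Y$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\eta\coloneqq\eps/8$.

\textit{Step 1: Discretization.} Add to $\Psi$ a small multiple of a Euclidean norm that decays exponentially along $\dot x=Ax$. The resulting norm $\Psi'$ satisfies $d(\Psi',\Psi)\le1+\eta$ and $\Psi'(e^{tA}x)\le e^{-2\beta t}\Psi'(x)$ for some $\beta>0$. Let $\norm\cdot_*$ be the dual norm of $\Psi'$, and define
\[
T^\top\coloneqq I+\Delta(A+\beta I).
\]
Then $\norm T_*\le e^{-\beta\Delta}+O(\Delta^2)$, so Lemma~\ref{lem:rec} applies for a sufficiently small $\Delta>0$.

\textit{Step 2: The rows.} Let $\mathcal G$ be an $\eta$-net of the dual unit ball with $|\mathcal G|\le(3/\eta)^n$. It spans $\R^n$ because $\eta<1$. Let $f^g_t$ be the sequence given by Lemma~\ref{lem:rec} for $g\in\mathcal G$. For an integer $N\ge\tau$, let $R$ have the rows $f_t^g(\omega)^\top$, indexed by $g\in\mathcal G$, $\omega\in\Omega$ and $0\le t\le N$.

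If $\Psi'(x)=1$, then $g^\top x\ge1-\eta$ for some $g\in\mathcal G$. Items a)--c) give, for $1\le p<\infty$,
\[
(1-2\eta)^p\le\frac{\norm{Rx}_p^p}{|\Omega|\,Y}\le(1+\eta)^p\,|\mathcal G|\,(n/\eta)^{Cn}.
\]
Since $(1+\eta)^2/(1-2\eta)\le1+\eps$ and $n/\eps\ge2$, this proves \eqref{eq:upper} for every such $N$. The case $p=\infty$ follows by a limit.

\textit{Step 3: The certificate.} On vectors $y$ indexed like the rows of $R$, define
\[
(Py)(g,\cdot,t)\coloneqq\E[y(g,\cdot,t+1)\mid\cF_t],\qquad t<N,
\]
and $(Py)(g,\cdot,N)\coloneqq0$. The probability on $\Omega$ is uniform, so $\norm P_1\le1$ and $\norm P_\infty\le1$. By item a), $RT^\top$ and $PR$ agree except in the rows with $t=N$.

Express each vector $Tf^g_N(\omega)$ in a fixed basis chosen among the rows with $t=0$. This gives $RT^\top=(P+Q)R$, where $Q$ has at most $n|\mathcal G||\Omega|$ nonzero entries. By item c), these entries tend to zero as $N\to\infty$. Fix $N$ so that $\norm Q_1,\norm Q_\infty<\Delta\beta$, and set
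\[
\Gamma\coloneqq\Delta^{-1}(P+Q-I)-\beta I.
\]
Then $\Gamma R=RA$, and $\mu_q(\Gamma)\le\norm Q_q/\Delta-\beta<0$ for $q\in\{1,\infty\}$.
\end{proof}

\section{Lower Bounds from Separated Time Scales}\label{sec:lower}

As in the quadratic examples of \cite{feron,abate,lizhou}, we let the time scales separate. The following lemma passes to the limit without any bound on the number of rows.

\begin{lemma}\label{lem:limit}
Let $p\in[2,\infty)$. For $h\ge1$, let $\Psi_h$ be a Lyapunov norm for a Hurwitz matrix $A_h$. Suppose that $\Psi_h$ converges to a norm $\Psi$, uniformly on bounded sets, as $h\to\infty$. Let $D\coloneqq\liminf_{h\to\infty}D_p(A_h,\Psi_h)$. There is a finite measure $\nu$ on the Euclidean unit sphere such that $\Phi(x)\coloneqq(\int|z^\top x|^p\,d\nu(z))^{1/p}$ satisfies
\begin{equation}\label{eq:limit}
\Psi\le\Phi\le D\Psi,\qquad\Phi(Mx)\le\Phi(x)
\end{equation}
for all $x$ and every limit $M=\lim_{h\to\infty}e^{t_hA_h}$ with $t_h\ge0$.
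\end{lemma}

\begin{proof}
By Theorem~\ref{th:upper}, $D$ is finite. Along a sequence $h\to\infty$, choose Lyapunov norms $\Psi_{R_h,p}$ with $\Psi_h\le\Psi_{R_h,p}\le(D+o(1))\Psi_h$. For each nonzero row $z^\top$ of $R_h$, place the mass $\norm z_2^p$ at $z/\norm z_2$. Testing on the coordinate vectors shows that the total masses are bounded, so a subsequence of these measures has a weak limit $\nu$. The norms $\Psi_{R_h,p}$ are uniformly Lipschitz. They therefore converge to $\Phi$ uniformly on bounded sets, and all the inequalities pass to the limit.
\end{proof}

\subsection{A Box and a Cascade of Lags}

Let $A_h$ be the matrix of the system
\begin{equation}\label{eq:cascade}
\dot x_1=-x_1,\quad \dot x_k=h^{k-1}(x_{k-1}-x_k)-x_k,\ \ 2\le k\le n.
\end{equation}
Since $\mu_\infty(A_h)=-1$, the box norm is certified by \eqref{eq:cert} with $R=I$ and $\Gamma=A_h$.

\begin{theorem}\label{th:box}
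Let $n\ge2$, $p\in[2,\infty)$ and $\eps\in(0,1]$. For the system \eqref{eq:cascade}, let $D\coloneqq\liminf_{h\to\infty}D_p(A_h,\norm\cdot_\infty)$. If $D\le1+\eps$, then $p\ge c(n/\eps)\log(2/\eps)$.
\end{theorem}

\begin{proof}
Let $1\le k<n$, $t=h^{1/2-k}$ and $\norm{x(0)}_\infty\le1$. On $[0,t]$, the first $k$ coordinates move by $O(h^{-1/2})$. For $j>k$, the difference $d_j=x_j-x_{j-1}$ obeys $\dot d_j=-h^{j-1}d_j+O(h^{j-2})$, so $d_j(t)\to0$. Hence $e^{tA_h}\to M_k$, where
\[
M_kx\coloneqq(x_1,\dots,x_k,x_k,\dots,x_k).
\]
Take $\nu$ and $\Phi$ from Lemma~\ref{lem:limit}. Let $y_k$ consist of $k$ zeros followed by ones, so that $M_ky_k=0$. If $M_kx=x\ne0$ and $y$ is a multiple of $y_k$, then $s\mapsto\Phi(x+sy)$ is minimal at $s=0$. With $u=z^\top x$ and $w=z^\top y$, this gives
\begin{equation}\label{eq:orth}
\int|u|^{p-2}uw\,d\nu=0.
\end{equation}

\textit{Step 1: The factor $n/\eps$.} This step is a form of the classical estimate for bases in uniformly smooth spaces \cite{james}. By H\"older's inequality, the second derivative of $s\mapsto\Phi(x+sy)^2$ is at most $2(p-1)\Phi(y)^2$. Therefore
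\[
\Phi(x+sy)^2\le\Phi(x)^2+(p-1)s^2\Phi(y)^2.
\]
Start from $\mathbf 1$ and add $y_1/(p-1),\dots,y_{n-1}/(p-1)$ in turn. With $a\coloneqq(n-1)/(p-1)$, the final vector has box norm $1+a$. By \eqref{eq:limit}, $(1+a)^2\le D^2(1+a)$. Since $D^2\le1+3\eps$,
\begin{equation}\label{eq:box1}
p-1\ge(n-1)/(3\eps).
\end{equation}

\textit{Step 2: The logarithm.} By \eqref{eq:box1}, we may assume that $\eta\coloneqq3\eps<1$, and we have $p\ge1+1/\eta$. Let $\kappa\coloneqq\log(1/\eta)/(4p)\le1/4$. We claim that, for all real $s$,
\begin{equation}\label{eq:point}
|1+\kappa s|^p\le2+\frac s\eta+\Big|\frac{1-s}{1+\eta}\Big|^p+\Big|\frac s2\Big|^p .
\end{equation}
For $s\ge4$, we have $1+\kappa s\le s/2$. For $0\le s\le4$, the left side is at most $\eta^{-s/4}\le1+s/\eta$, by convexity. For $s<0$, it is at most $1+|s/2|^p$, which settles $-\eta\le s<0$. For $s<-\eta$, Bernoulli's inequality gives in addition
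\[
\Big(\frac{1+|s|}{1+\eta}\Big)^p\ge1+p\,\frac{|s|-\eta}{1+\eta}\ge\frac{|s|}\eta .
\]
This proves \eqref{eq:point}.

Now let $x=M_kx$ have positive nondecreasing entries, and let $y=\norm x_\infty y_k$. The vectors $x$, $y$ and $x-y$ have the same box norm. Hence $\Phi(y)$ and $\Phi(x-y)$ are at most $(1+\eps)\Phi(x)$. Put $s=w/u$ in \eqref{eq:point} and multiply by $|u|^p$; the result extends to $u=0$ by continuity. Integrating and using \eqref{eq:orth}, we obtain
\[
\Phi(x+\kappa y)^p\le4\Phi(x)^p,\qquad\norm{x+\kappa y}_\infty=(1+\kappa)\norm x_\infty .
\]
Iterating from $\mathbf 1$ over $k=1,\dots,n-1$ yields $(1+\kappa)^{n-1}\le4^{(n-1)/p}(1+\eps)$. Since $\log(1+\kappa)\ge\kappa/2$, this and \eqref{eq:box1} give
\[
\frac{p\eps}{n-1}\ge\max\Big\{\frac13,\ \frac18\log\frac1{3\eps}-\log4\Big\}\ge c\log\frac2\eps .\qedhere
\]
\end{proof}

\subsection{Lightly Damped Oscillators}

Identify $\R^{2m}$ with $\C^m$, and let $A_h$ now be the matrix of
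\begin{equation}\label{eq:osc}
\dot x_k=h^{2k}(-1+\ii h)\,x_k,\qquad1\le k\le m.
\end{equation}
Each mode rotates many times before it decays, and it decays before the slower modes move. For $|\zeta|\le1$, define
\begin{align*}
M_{k,\zeta}x&\coloneqq(x_1,\dots,x_{k-1},\zeta x_k,0,\dots,0),\\
\Psi(x)&\coloneqq\max_{1\le k\le m}\Big(\Big|\re\sum_{j<k}x_j\Big|+|x_k|\Big).
\end{align*}
The triangle inequality gives $\Psi(M_{k,\zeta}x)\le\Psi(x)$.

Given $t\ge0$, let $k$ be the least index with $h^{2k+1}t\ge h^{-1/2}$, or $k=m$ if there is none. At time $t$, the modes $j<k$ have been multiplied by $1+O(h^{-1/2})$, and the modes $j>k$ by factors of modulus at most $e^{-\sqrt h}$. Thus $e^{tA_h}$ is within $o(1)$ of some $M_{k,\zeta}$, uniformly in $t$. It follows that the Lyapunov norms $\Psi_h(x)\coloneqq\sup_{t\ge0}\Psi(e^{tA_h}x)$ converge to $\Psi$ uniformly on bounded sets. Moreover,
\begin{equation}\label{eq:rot}
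e^{\theta h^{-2k-1}A_h}\to M_{k,e^{\ii\theta}}\qquad\text{for }\theta\in(0,2\pi].
\end{equation}
The following theorem is proved in Appendix~\ref{app:osc}.

\begin{theorem}\label{th:osc}
Let $m\ge1$ and $p\in[2,\infty)$. For the system \eqref{eq:osc}, let $D\coloneqq\liminf_{h\to\infty}D_p(A_h,\Psi_h)$.
\begin{enumerate}[a)]
\item If $p$ is an even integer, then $D\ge m(\log2)/p$.
\item If $p$ is not an even integer, then $D\ge m(\log p)/(104p)$.
\item If $p$ is not an even integer and $D\le1+\eps$ with $\eps\in(0,1]$, then $p\eps\ge cm\log m-Cm$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The function $\cD(n,p)$ is nondecreasing in $n$. To see this, append a decoupled stable state, use the target $\max\{\Psi(x),|x_{n+1}|\}$, and restrict any competing norm to $x_{n+1}=0$. We may therefore use Theorem~\ref{th:osc} with $m=\lfloor n/2\rfloor\ge n/3$.

Suppose that $\cD(n,p)\le1+\eps$. Theorem~\ref{th:box} gives $n\log(2/\eps)\le Cp\eps$, and in particular $n\le Cp\eps$. If $p$ is not an even integer, Theorem~\ref{th:osc}c) then gives $n\log n\le Cp\eps$. This proves the first assertion of each item. Either assertion forces $\cD(n,p)>1$.

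If $\cD(n,p)>2$, the second assertions follow from Theorem~\ref{th:osc}a) and b), because $\cD-1\ge\cD/2$. Otherwise take $\eps=\cD(n,p)-1$. Item a) is then immediate. For item b), let $x=n/\eps\ge2$, so that $p\ge cx\log x$. Considering $x\le\sqrt p$ and $x>\sqrt p$ separately gives $x\le Cp/\log p$, as required.
\end{proof}

\section{Example}\label{sec:example}

Take a square target and the system \eqref{eq:cascade} with $n=2$ and $h\ge1$:
\[
A_h=\begin{bmatrix}-1&0\\ h&-h-1\end{bmatrix}.
\]
With $R=I$, the threshold of \cite[Theorem IV.5]{cinto} is $\underline p=h$. This is the correct order for that weight. At $x=(1,1-1/p)$, the derivative of $\norm x_p^p/p$ is at least $h/(ep)-2$, so the Lyapunov property requires $p\ge h/(2e)$.

Now tilt one row and shorten the other. Let $\delta=1/p$ and
\[
y_1=(1+\delta)x_1-\delta x_2,\quad y_2=x_2,\quad V=\tfrac1p(|y_1|^p+\delta|y_2|^p).
\]
Then $\dot y_1=-y_1-\delta h(x_1-x_2)$ and $\dot y_2=-y_2+h(x_1-x_2)$. Therefore
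\[
\dot V+pV=-\frac{\delta h}{1+\delta}\big(|y_1|^{p-2}y_1-|y_2|^{p-2}y_2\big)(y_1-y_2)\le0
\]
for every $h$. Since $\norm x_\infty\le\norm y_\infty\le(1+2\delta)\norm x_\infty$, the distortion of $V^{1/p}$ from the square is at most $(1+2/p)(1+p)^{1/p}$. For $p=100$, it is below $1.07$ for all $h$. For comparison, the original weight needs $p>1.8\cdot10^5$ when $h=10^6$.

\section{Conclusion}\label{sec:conclusion}

When the weight matrix may be redesigned, the exponent needed to smooth a polytopic Lyapunov function is bounded in terms of the dimension and the accuracy alone. The optimal threshold has order $(n/\eps)\log(n/\eps)$. It is attained with matrix-measure certificates, while the lower bound covers all weighted $p$-norm Lyapunov functions.

Two cases remain open. For a single even exponent, the necessary and sufficient values differ by a factor of order $\log(n/\eps)/\log(2/\eps)$, which is bounded when $\eps\le1/n$. For $p$ much smaller than $n\log n$, we have not matched the lower bounds on $\cD(n,p)$. We also make no claim about the number of rows or the length of the resulting dwell time.

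\appendices

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

In this appendix, $\norm\cdot$ stands for $\norm\cdot_*$, and times are integers.

\subsection{Spectral Estimates}

We use the inequality of Boyd and Doyle \cite{boyd}: a real rational function $F(z)=\sum_{k\ge0}F_kz^k$ of degree at most $l$, with no poles in $|z|\le1$, satisfies $\sum_k|F_k|\le(2l+1)\max_{|z|=1}|F(z)|$.

\begin{lemma}\label{lem:spec}
Let $S$ act on a real normed space of dimension $l\le n$, with $\norm S<1$ and eigenvalues $\lambda_1,\dots,\lambda_l$.
\begin{enumerate}[a)]
\item If all $|\lambda_j|\le\rho\le1/n$, then $\norm{S^n}\le2n\rho$.
\item If all $|\lambda_j-1|\le\rho$, then $\norm{S-I}\le10n^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By the Cayley--Hamilton theorem, $\norm{S^n}\le\norm{S^l}\le(1+\rho)^l-1\le2n\rho$.

b) Let $b_j(z)\coloneqq(z-\lambda_j)/(\bar\lambda_jz-1)$. On $|z|=1$ we have $|b_j|=1$, and
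\[
(z-1)(b_j(z)-1)=(1-\lambda_j)+zb_j(z)(1-\bar\lambda_j)
\]
has modulus at most $2\rho$. The real rational function $F\coloneqq(z-1)(1-\prod_jb_j)$ is therefore bounded by $2n\rho$ on the circle. Its degree is at most $n+1$, and $F(S)=S-I$ by the Cayley--Hamilton theorem. Hence $\norm{S-I}\le\sum_k|F_k|\le(2n+3)\,2n\rho\le10n^2\rho$.
\end{proof}

Write the eigenvalues of $T$ as $e^{-1/\tau_j+\ii\theta_j}$, ordered so that $\tau_0\coloneqq1<\tau_1\le\dots\le\tau_n$. Set
\[
\delta\coloneqq\frac1{\lceil13n/\eta\rceil},\quad\rho\coloneqq\frac\delta{10n^2},\quad H\coloneqq\frac2\rho,\quad\gamma\coloneqq\frac\delta{6H^2}.
\]
Let $\cX_j$ be the real spectral subspace of the eigenvalues whose time constants are at most $\tau_j$. Thus $\cX_0=\{0\}$ and $\cX_n=\R^n$. Apply Lemma~\ref{lem:spec}a) to $T^K|_{\cX_j}$ with $K=\lceil\tau_j\log(2n/\delta)\rceil$. Since $nK\le H\tau_j$, we obtain
\begin{equation}\label{eq:fast}
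\norm{T^t|_{\cX_j}}\le\delta\qquad\text{for }t\ge H\tau_j.
\end{equation}

Give the torus $(\R/2\pi\mathbb Z)^n$ the maximum metric and the Haar probability. Let $\theta=(\theta_1,\dots,\theta_n)$, and let $U$ be the ball of radius $\rho/4$ about $0$. Define $\mathcal T_j\coloneqq\bigcup_{0\le t<\tau_j}(t\theta+U)$, and let $v_j$ be its measure. Then $(\rho/4\pi)^n=v_0\le v_1\le\dots\le v_n\le1$.

\subsection{Induction over the Time Scales}

A \emph{plan of level $j$} is an adapted sequence $f_0=g$, $f_t=Tf_{t-1}+w_t$, on a finite uniform probability space, such that
\begin{enumerate}[(i)]
\item $\E[w_t\mid\cF_{t-1}]=0$, $w_t\in\cX_j$, and $w_t=0$ for $t\ge\tau_j$;
\item $\norm{f_t}\le1+13j\delta$ for all $t$;
\item $Y_j\coloneqq\sum_{0\le t<\tau_j}\Pb(\norm{f_t-g}\le13j\delta)\ge\gamma^j\tau_jv_0/v_j$.
\end{enumerate}
The choice $w_t\equiv0$ is a plan of level $0$. Given a plan of level $j<n$, we build one of level $j+1$. The probability space and the filtration will not depend on $g$.

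\textit{Step 1: Return times.} We use Dirichlet's pigeonhole argument. Let $s\coloneqq\lceil2H\tau_j\rceil$ and $k\coloneqq\lfloor\tau_{j+1}/(Hs)\rfloor$. The translates $ls\theta+\mathcal T_j$, $0\le l<k$, all lie in $\mathcal T_{j+1}$. Let $m$ be the largest number of them that share a point, with $m=1$ if $k=0$. Comparing measures gives
\[
m\ge\max\{1,k\}\,\frac{v_j}{v_{j+1}}\ge\frac1{6H^2}\,\frac{\tau_{j+1}}{\tau_j}\,\frac{v_j}{v_{j+1}} .
\]
For (iii), it thus suffices to achieve $Y_{j+1}\ge\delta mY_j$. If $m=1$, we keep the old plan.

Assume that $m\ge2$. A common point gives $m$ times in distinct windows $[ls,ls+\tau_j)$ at which the points $t\theta$ are pairwise within $\rho/2$. Subtracting the earliest time, we get $0=t_1<\dots<t_m\le\tau_{j+1}/H$, with each $t_a\theta$ within $\rho/2$ of $0$, and
\begin{equation}\label{eq:sep}
t_{a+1}-t_a\ge(H+1)\tau_j,\qquad t_m+\tau_j\le\tau_{j+1}.
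\end{equation}

\textit{Step 2: Slow and fast parts.} Here $\tau_{j+1}>\tau_j$. Let $\mathcal S$ be the spectral complement of $\cX_j$. The eigenvalues of $T^{t_a}|_{\mathcal S}$ are within $1/H+\rho/2=\rho$ of $1$. By Lemma~\ref{lem:spec}b),
\begin{equation}\label{eq:slow}
\norm{(T^{t_a}-I)|_{\mathcal S}}\le\delta,\qquad1\le a\le m.
\end{equation}
Write $g=g_s+g_f$ with $g_s\in\mathcal S$ and $g_f\in\cX_j$. By \eqref{eq:fast} and \eqref{eq:slow},
\[
\norm{T^{t_2}g-g_s}\le\delta(\norm{g_s}+\norm{g_f})\le\delta(2\norm{g_s}+1).
\]
Since $\norm{T^{t_2}g}\le1$ and $\delta\le1/8$, it follows that
\begin{equation}\label{eq:parts}
\norm{g_s}\le1+4\delta\le3/2,\qquad\norm{g_f}\le5/2.
\end{equation}

\textit{Step 3: The new impulses.} Let $\xi_1=1$, and let $\xi_2,\dots,\xi_m$ be Bernoulli variables of mean $\delta$. Let $(f^{(a)},w^{(a)})$, $1\le a\le m$, be copies of the old plan. Take all these objects independent. As $1/\delta$ is an integer, they live on a finite uniform space. The new filtration reveals $\xi_a$ at time $t_a$ and follows that of copy $a$ with delay $t_a$. Define
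\begin{align*}
w_{t_a}&\coloneqq\frac{\xi_a-\delta}{1-\delta}\,g_f,&&2\le a\le m,\\
w_{t_a+u}&\coloneqq\xi_aw^{(a)}_u,&&1\le a\le m,\ 1\le u<\tau_j,
\end{align*}
and let all other impulses vanish. By \eqref{eq:sep}, property (i) holds at level $j+1$.

\textit{Step 4: Verification.} All impulses lie in $\cX_j$, so the $\mathcal S$-component of $f_t$ is $T^tg_s$. Let $r_1=0$, and for $a\ge2$ let $r_a$ be the $\cX_j$-component of $Tf_{t_a-1}$. Call $[t_a,t_{a+1})$ round $a$, with $t_{m+1}=\infty$. During this round,
\begin{equation}\label{eq:round}
f_{t_a+u}=\hat f_u+T^u(T^{t_a}g_s-g_s+r_a).
\end{equation}
Here $\hat f_u=f^{(a)}_u$ if $\xi_a=1$, and $\hat f_u=T^u(g_s-\frac\delta{1-\delta}g_f)$ if $\xi_a=0$. In the second case, \eqref{eq:parts} gives $\norm{\hat f_u}\le1+7\delta$.

We show by induction on $a$ that $\norm{r_a}\le4\delta$. If this holds for $a$, the last term of \eqref{eq:round} has norm at most $6\delta$. Hence, throughout round $a$,
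\[
\norm{f_t}\le1+\max\{13j,7\}\delta+6\delta\le1+13(j+1)\delta\le2.
\]
The $\cX_j$-component of $f_t$ then has norm at most $4$. By \eqref{eq:sep}, at least $H\tau_j$ steps separate the last possible impulse of the round from $t_{a+1}$. So \eqref{eq:fast} gives $\norm{r_{a+1}}\le4\delta$. This closes the induction and proves (ii).

If $\xi_a=1$ and $\norm{f^{(a)}_u-g}\le13j\delta$ with $u<\tau_j$, then \eqref{eq:round} gives $\norm{f_{t_a+u}-g}\le13(j+1)\delta$. The times $t_a+u$ are distinct and smaller than $\tau_{j+1}$. By independence, $Y_{j+1}\ge\delta mY_j$, which proves (iii).

\textit{Step 5: Level $n$.} Take a plan of level $n$, and set $\tau\coloneqq\tau_n$ and $Y\coloneqq(\gamma\rho/4\pi)^n\tau_n$. Since $13n\delta\le\eta$, items a) and b) of the lemma hold. No impulse occurs from time $\tau_n$ on, so \eqref{eq:fast} with $j=n$ gives
\[
\sum_{t\ge0}\norm{f_t}\le2\lceil\tau_n\rceil+\frac{2\lceil H\tau_n\rceil}{1-\delta}\le12H\tau_n .
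\]
The numbers $H$, $1/\gamma$ and $1/\rho$ are at most $(n/\eta)^C$, and item c) follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:osc}}\label{app:osc}

Write real linear forms on $\C^m$ as $x\mapsto\re\sum_kz_kx_k$, with $z_k=u_k+\ii v_k$. Lemma~\ref{lem:limit} gives
\[
\Phi(x)^p=\int\Big|\re\sum_kz_kx_k\Big|^pd\nu(z),\qquad\Psi\le\Phi\le D\Psi.
\]
Below, $\norm\cdot_p$ is the norm of $L^p(\nu)$. Let $|\zeta|=1$. By \eqref{eq:rot}, neither $M_{k,\zeta}$ nor $M_{k,\bar\zeta}$ increases $\Phi$. They are inverse to each other on vectors supported in the first $k$ coordinates, so they preserve $\Phi$ there. In other words,
\begin{equation}\label{eq:inv}
\int G(z_1,\dots,z_{k-1},\zeta z_k)\,d\nu=\int G(z_1,\dots,z_k)\,d\nu
\end{equation}
whenever $G$ is the $p$th power of the modulus of a real linear form.

\subsection{Rotation Invariance}

\begin{lemma}\label{lem:inv}
If $p$ is not an even integer, $\nu$ can be replaced by a finite measure on $\C^m$ that represents the same $\Phi$ and satisfies \eqref{eq:inv} for all $k$, all $|\zeta|=1$ and all Borel $G\ge0$.
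\end{lemma}

\begin{proof}
For such $p$, an even finite measure on a Euclidean sphere is determined by the integrals of $|z^\top x|^p$, as $x$ ranges over the space \cite{kanter,neyman}. Apply this on $\C^k$ to the laws of $(z_1,\dots,z_k)$ and of its rotation, after weighting by the $p$th power of the Euclidean norm, projecting to the sphere and symmetrizing. It follows that \eqref{eq:inv} holds for all Borel $G\ge0$ with $G(sz)=|s|^pG(z)$ for $s\in\R$.

Let $\sigma(z)$ be the modulus of the first nonzero coordinate of $z$. Define $\tilde\nu$ by
\[
\int G\,d\tilde\nu\coloneqq\int\frac{\sigma(z)^p}2\Big[G\Big(\frac z{\sigma(z)}\Big)+G\Big(\frac{-z}{\sigma(z)}\Big)\Big]d\nu .
\]
This measure is finite because $\sigma\le1$ on the sphere, and it represents $\Phi$. Let $G\ge0$ depend only on $z_1,\dots,z_k$. The set where these coordinates all vanish contributes equally to both sides of \eqref{eq:inv}. Off that set, the integrand above is an even $p$-homogeneous function of $z_1,\dots,z_k$, and rotating $z_k$ does not change $\sigma$. Hence $\tilde\nu$ satisfies \eqref{eq:inv}.
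\end{proof}

\begin{lemma}\label{lem:psi}
For $q\ge1$, let $\psi_q(z)\coloneqq q^{\re z}/\cosh(q\im z)$ if $|z|\le1$, and $\psi_q(z)\coloneqq0$ otherwise. The mean of $\psi_q$ over each circle $|z|=\rho$ is at most $1$.
\end{lemma}

\begin{proof}
Let $\rho\le1$. By the symmetry $z\mapsto-\bar z$, the numerator may be replaced by $\cosh(\re z\,\log q)$. This is at most $(1+q^2\rho^2/4)^{1/2}$, since $\sinh(\rho\log q)\le\rho\sinh(\log q)\le\rho q/2$. Comparing Taylor series gives $\cosh^2y\ge(1+y^2/3)^3$. Together with $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, this bounds the mean of $1/\cosh(q\im z)$ by
\[
\int_0^1(1+q^2\rho^2s^2/3)^{-3/2}ds=(1+q^2\rho^2/3)^{-1/2}.\qedhere
\]
\end{proof}

Take the measure of Lemma~\ref{lem:inv}. Fix an index $j$, a sign, and a positive Borel function $a$ of $z_1,\dots,z_j$. Averaging \eqref{eq:inv} over $\zeta$ and using Lemma~\ref{lem:psi} shows that
\begin{equation}\label{eq:super}
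\prod_{j<k\le l}\psi_q(\pm z_k/a),\qquad l=j,\dots,m,
\end{equation}
is a nonnegative supermartingale starting at $1$, for the filtration generated by the coordinates.

\subsection{Proof of Item a)}

We follow M.~Riesz's classical argument for conjugate functions. For even $p$, the $p$th powers of linear forms span the homogeneous polynomials of degree $p$. So \eqref{eq:inv} applies to the real and imaginary parts of $(z_1+\dots+z_k)^p$. Averaging over $\zeta$ removes $z_k$ from this expression. By induction,
\[
\int(U+\ii V)^p\,d\nu=0,\qquad U\coloneqq\sum_ku_k,\quad V\coloneqq\sum_kv_k.
\]
The binomial theorem and H\"older's inequality give $2\norm U_p^p\le(\norm U_p+\norm V_p)^p$. Since $\Psi(\mathbf 1)=m$ and $\Psi(\ii\mathbf 1)=1$, we have $\norm U_p\ge m$ and $\norm V_p\le D$. Hence $D\ge(2^{1/p}-1)m\ge m(\log2)/p$. \hfill$\blacksquare$

\subsection{Proof of Item b)}

From now on, $\nu$ is the measure of Lemma~\ref{lem:inv}.

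\textit{Step 1: The imaginary parts.} Let $s_1,\dots,s_m$ be independent uniform signs. Define $S\coloneqq\sum_ks_kv_k$ and
\[
B(z)\coloneqq(\E_s|S|^p)^{1/p},\qquad Z\coloneqq\max\{B,|z_1|,\dots,|z_m|\}.
\]
Since $\Psi(\ii s)=1$, we have $\norm B_p\le D$. Also $B^p\ge(\sum_kv_k^2)^{p/2}\ge\sum_k|v_k|^p$. Rotation invariance gives $\norm{z_k}_p\le2\norm{v_k}_p$, because $|\sin|\ge2^{-1/2}$ on half of the circle. Thus $\norm Z_p^p\le(1+2^p)D^p$, and $\norm Z_p\le3D$.

We next claim that
\begin{equation}\label{eq:cosh}
\prod_k\cosh(pv_k/a)\le e^{5p}\qquad\text{if }a>0\text{ and }a\ge B.
\end{equation}
The product equals $\sum_{l\ge0}(p/a)^{2l}\,\E_sS^{2l}/(2l)!$. The terms with $2l\le p$ sum to at most $e^p$. For $2l>p$, Bonami's inequality \cite{bonami} gives
\[
\E_sS^{2l}\le\Big(\frac{2l-1}{p-1}\Big)^lB^{2l}\le\Big(\frac{4l}p\Big)^la^{2l}.
\]
As $(2l)!\ge l!\,l^l$, these terms sum to at most $e^{4p}$. This proves \eqref{eq:cosh}.

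\textit{Step 2: A distribution inequality.} We use the good-$\lambda$ method \cite{burkholder}. Let $U_l\coloneqq\sum_{k\le l}u_k$, $U^*\coloneqq\max_l|U_l|$ and $\kappa\coloneqq(\log p)/(8p)<1$. Fix $t>0$ and put $a=\kappa t$. On $\{U^*>t\}$, let $j$ be the first index with $|U_j|>t$.

Suppose that $U^*>3t$ and $Z\le a$. Then $|U_j|\le2t$, so $|U_l-U_j|>t$ for some $l>j$. By \eqref{eq:cosh}, for one of the two signs the product \eqref{eq:super} with $q=p$ reaches $p^{1/\kappa}e^{-5p}=e^{3p}$. Apply the maximal inequality for nonnegative supermartingales on each set where $j$ is constant. This gives
\[
\nu(U^*>3t)\le2e^{-3p}\,\nu(U^*>t)+\nu(Z>\kappa t).
\]
Integrate against $pt^{p-1}dt$ and use $2e^{-3p}\le3^{-p}/2$. Since $\norm{U^*}_p$ is finite,
\[
m\le\Phi(\mathbf 1)\le\norm{U^*}_p\le3\cdot2^{1/p}\,\norm Z_p/\kappa\le13D/\kappa .
\]
This is the assertion. \hfill$\blacksquare$

\subsection{Proof of Item c)}

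We may assume that $m\ge3$. Define $\eta>0$ by $e^{p\eta}=2^{m+1}D^p$. Then $p\eta\le p\eps+m+1$, so it suffices to prove
\begin{equation}\label{eq:goal}
p\eta\ge cm\log m-Cm.
\end{equation}
Since $D\le2$, item b) gives $p\ge cm\log p$, and hence $p\ge cm\log m$. This proves \eqref{eq:goal} if $\eta>1/10$. Assume from now on that $\eta\le1/10$.

\textit{Step 1: A set that carries half of the integral.} Let $J\coloneqq\{2,\dots,m-1\}$, and define
\begin{align*}
\bar u&\coloneqq\frac1{m-2}\sum_{k\in J}u_k,& L&\coloneqq\frac{u_1+\bar u+u_m}3,\\
W&\coloneqq\frac13\sum_{k\in J}|v_k|,& u^*&\coloneqq\max_{1\le k\le m}|u_k|.
\end{align*}
Consider the $2^{m-2}$ vectors with $x_1=x_m=1/3$ and $x_k=1/(3(m-2))\pm\ii/3$ for $k\in J$. These vectors, their common real part, and the real coordinate vectors all have $\Psi=1$. Therefore $\int|L|^pd\nu\ge1$, and
\[
\int\big[(|L|+W)^p+(u^*)^p\big]d\nu\le(2^{m-2}+m)D^p\le\tfrac12e^{p\eta}.
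\]
Let $\mathcal E$ be the set where $L\ne0$ and both $|L|+W$ and $u^*$ are at most $e^\eta|L|$. The integral of $|L|^p$ outside $\mathcal E$ is at most $1/2$, so
\begin{equation}\label{eq:half}
\int_{\mathcal E}|L|^p\,d\nu\ge1/2 .
\end{equation}

\textit{Step 2: Rotation invariance makes this set rare.} On $\mathcal E$, the bound $\eta\le1/10$ gives
\begin{gather*}
\min\{|u_1|,|\bar u|\}\ge(3-2e^\eta)|L|\ge e^{-3\eta}|L|,\\
\sum_{k\in J}|v_k|\le3(e^\eta-1)|L|\le|L|/3.
\end{gather*}
Let $a\coloneqq2|u_1|$, with $a\coloneqq1$ where $u_1=0$. On $\mathcal E$ we have $2e^{-3\eta}|L|\le a\le2e^\eta|L|$. Since $e^{0.1}+1/3<2e^{-0.3}$ and $e^{-0.4}/2>1/3$, it follows that
\[
\max_{k\in J}|z_k|\le a,\quad\sum_{k\in J}|v_k|\le a,\quad\Big|\sum_{k\in J}u_k\Big|\ge\frac{m-2}3\,a .
\]
Let $\Pi_\pm\coloneqq\prod_{k\in J}\psi_m(\pm z_k/a)$. Then $\Pi_++\Pi_-\ge m^{(m-2)/3}e^{-m}$ on $\mathcal E$. On the other hand, \eqref{eq:super} with $j=1$ gives
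\[
\int|u_1|^p\,\Pi_\pm\,d\nu\le\int|u_1|^pd\nu\le D^p\le e^{p\eta}.
\]
Combining these bounds with \eqref{eq:half} and $|L|\le e^{3\eta}|u_1|$ on $\mathcal E$, we obtain
\[
\tfrac12\le2\,e^{4p\eta+m}\,m^{-(m-2)/3}.
\]
Taking logarithms proves \eqref{eq:goal}. \hfill$\blacksquare$

\end{document}
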